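# A critical penalization exponent for model reduction in Helmholtz-filtered topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models (ROMs) for density-based topology optimization are rebuilt as the design evolves, and their error bounds deteriorate as the void stiffness $\rho_l$ tends to zero. We ask how large a single reduced basis must be to predict the compliance of every feasible design to a fixed relative tolerance. We consider linear elasticity in $d$ dimensions with a Helmholtz filter of radius $r$ and penalization exponent $p$. If $d=2$ or $p<3$, the size is of order $r^{-d}$, however small $\rho_l$ is. In three dimensions the customary exponent $p=3$ is critical. As $\rho_l\to0$, uniformly in $r$, the size is $r^{-3}(\log 1/\rho_l)^{1/2+o(1)}$ for $p=3$ and $r^{-3}\rho_l^{-(p-3)/(2p^2)+o(1)}$ for $p>3$. Any substantially smaller basis misses almost all of the compliance of some design.

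## 1. Introduction

Density-based topology optimization solves one elasticity problem for each design it visits. Projection-based ROMs reduce this cost by restricting the displacement to a small subspace, usually built during the optimization [7]. Yano, Huang and Zahr [18] place such ROMs in a trust-region method. They use the Helmholtz filter [9] and the stiffness law $\rho_l+(1-\rho_l)\rho^p$ with $p=3$ and $\rho_l=10^{-3}$. Their error bounds involve the inverse of the smallest eigenvalue of the stiffness matrix, and each ROM is trusted only in a region around the current design. This raises two questions. How many basis vectors would make the whole feasible set a trust region? Does that number stay bounded as the artificial stiffness $\rho_l$ is removed?

One line of earlier work bounds the Kolmogorov widths of solution manifolds. Cohen and DeVore [4] transfer approximation rates from coefficients to solutions by holomorphy, and Li and Zhang [10] obtain the essentially optimal exponent. These results assume uniform ellipticity, as does the finite element convergence theory for filtered topology optimization [2, 14]. A second line achieves robustness to high contrast with spaces that depend on the coefficient [1, 19], and hence on the design.

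The closest work is that of Cohen, Dahmen, Dolbeault and Somacal [3]. They construct coefficient-independent spaces with contrast-independent relative error for scalar diffusion, and they observe that such Galerkin spaces must contain functions that are constant on stiff subdomains. Their coefficients are piecewise constant on a fixed partition, whereas in topology optimization the stiff regions can lie anywhere. To our knowledge, the required basis size has not been determined in that setting.

Our first contribution is an upper bound that holds for all designs and all filter radii. It rests on the fact that a filtered density is a positive supersolution of the Helmholtz equation. In three dimensions it can peak like $1/|x|$ near a small inclusion, and the resulting stiffness $|x|^{-p}$ is integrable exactly when $p<3$. For $p\ge3$ we construct a small fixed space whose members can be rigid around any admissible arrangement of peaks.

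Our second contribution is a lower bound for arbitrary bases. It matches the upper bound up to a constant when $d=2$ or $p<3$, and it has the same exponents otherwise.

Section 2 formulates the problem, and Section 3 states the bounds. Section 4 constructs the basis, and Section 5 lists what remains open. The detailed proofs are in the appendices.

## 2. Compliance problem with Helmholtz-filtered densities

This section introduces the continuum version of the problem in [18]: the elasticity model (Section 2.1), the filter (Section 2.2), and the ROM (Section 2.3).

### 2.1. Linear elasticity

Let $d\in\{2,3\}$, and let $\Omega\subset\mathbb R^d$ be a box tiled by unit cubes.

**Assumption 1** (Supports and loads).

1. The displacement space is $X=\{v\in H^1(\Omega)^d: v_\nu=0 \text{ on } \Gamma_\nu,\ \nu=1,\dots,d\}$. Each $\Gamma_\nu\subset\partial\Omega$ is a union of faces of unit cubes, and $X$ contains no nonzero rigid motion.
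2. The load is $f(v)=\int_\Omega g\cdot v+\int_{\partial\Omega}g'\cdot v$, with $(g,g')\neq0$. Here $g$ is constant on each unit cube, $g'$ is constant on each boundary face of a unit cube, and $g'_\nu=0$ on $\Gamma_\nu$.

We write $e(v)$ for the symmetric gradient. Inner products and norms of symmetric matrices are those induced by a constant positive definite elasticity tensor $\mathbb C$.

### 2.2. Helmholtz filter

For $0<V<|\Omega|$, the feasible designs form the set
$$\mathcal C=\Big\{\psi\in L^\infty(\Omega):0\le\psi\le1,\ \int_\Omega\psi\le V\Big\}.$$
For $0<r\le1$, the filtered density solves $-r^2\Delta\rho+\rho=\psi$ with homogeneous Neumann conditions. We extend $\psi$ and $\rho$ to $\mathbb R^d$ by even reflections. Then $\rho=G_r*\psi$, where $G_r$ is radial with profile
$$G_r(s)=\frac{K_0(s/r)}{2\pi r^2}\quad(d=2),\qquad G_r(s)=\frac{e^{-s/r}}{4\pi r^2s}\quad(d=3),$$
and $K_0$ is the modified Bessel function.

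For $p\ge1$ and $0<\rho_l\le1/2$, the stiffness and the energy norm are
$$\alpha=\alpha(\rho)=\rho_l+(1-\rho_l)\rho^p,\qquad \|v\|_\psi^2=\int_\Omega\alpha\,|e(v)|^2 .$$

### 2.3. Galerkin reduced-order model

The compliance predicted by a subspace $W\subset X$ is
$$J_W(\psi)=\sup_{v\in W}\big(2f(v)-\|v\|_\psi^2\big)=\sup_{v\in W,\ \|v\|_\psi\le1}f(v)^2 .$$
The true compliance is $J=J_X$. The displacement $u$ satisfies $J=f(u)=\|u\|_\psi^2$ and
$$J(\psi)-J_W(\psi)=\min_{v\in W}\|u-v\|_\psi^2 .$$

We call $W$ *$\epsilon$-accurate* if $J(\psi)-J_W(\psi)\le\epsilon J(\psi)$ for all $\psi\in\mathcal C$. The least dimension of such a space is denoted by $n_\epsilon(r,\rho_l)$. A global minimizer of an $\epsilon$-accurate ROM is optimal for $J$ up to the factor $(1-\epsilon)^{-1}$.

## 3. Size of a reduced basis that serves all designs

We state the two bounds in Section 3.1 and transfer the upper bound to finite element models in Section 3.2.

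### 3.1. Upper and lower bounds

We call $(d,p)$ *subcritical* if $d=2$ or $p<3$, and we set
$$\Lambda=\begin{cases}1,& (d,p)\text{ subcritical},\\ \sqrt{\log(e/\rho_l)},& d=3,\ p=3,\\ \rho_l^{-(p-3)/(2p^2)},& d=3,\ p>3.\end{cases}$$

**Theorem 1.** *Suppose Assumption 1 holds, and let $\epsilon,\kappa\in(0,1)$. There is a constant $C$, depending only on $d,p,\mathbb C,\epsilon,\kappa$, such that*
$$n_\epsilon(r,\rho_l)\le C\,|\Omega|\,r^{-d}\Lambda^{1+\kappa}\qquad\text{for all } 0<r\le1,\ 0<\rho_l\le\tfrac12 .$$
*One space serves all loads allowed by Assumption 1. In the subcritical case it also serves all $\rho_l$.*

*Proof.* See Section 4.3. ∎

**Theorem 2.** *Suppose Assumption 1 holds, and let $\epsilon\in(0,1)$. There are $c,\rho_0>0$, independent of $r$ and $\rho_l$, with the following property. If $0<r\le1$, $\rho_l\le\rho_0$ and $\dim W<c\,r^{-d}\Lambda$, then $J_W(\psi)\le\epsilon J(\psi)$ for some $\psi\in\mathcal C$.*

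*Proof.* See Appendix C. ∎

Thus, for every tolerance $\epsilon\in(0,1)$, every $\kappa\in(0,1)$ and all small $\rho_l$,
$$c\,r^{-d}\Lambda\ \le\ n_\epsilon(r,\rho_l)\ \le\ C\,r^{-d}\Lambda^{1+\kappa}.$$

**Remark 1.** In the subcritical case, Theorem 1 extends by continuity to $\rho_l=0$ and $\psi\ne0$, because then $\min\rho>0$. Positivity alone does not give the theorem, since the contrast can be exponentially large in $1/r$.

**Remark 2.** For $d=3$ and $p\ge3$, no finite basis serves all $\rho_l$, but the growth is slow. At $p=3$, lowering $\rho_l$ from $10^{-3}$ to $10^{-9}$ raises $\Lambda$ from about $2.8$ to $4.7$. The exponent $(p-3)/(2p^2)$ never exceeds $1/24$. The main obstacle to a basis built once and for all is therefore the factor $r^{-d}$.

**Remark 3.** The designs in Theorem 2 are dilute suspensions of inclusions, and we do not claim that an optimizer visits them. If $\rho_l\ge e^{-c/r}$ for a suitable $c>0$, they can be chosen so that the volume constraint is active (Appendix C).

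**Remark 4.** Independence of $\rho_l$ fails for the usual cone filter, for every $d$ and $p$. Consider a cantilever clamped at one end and loaded at the other with a nonzero resultant. Take the designs $\psi_s=(V/|\Omega|)\mathbf 1_{\{|x_1-s|>r\}}$, with the gap inside the beam.

The filtered density is Lipschitz and vanishes exactly on the plane $x_1=s$, so $J(\psi_s)\to\infty$ as $\rho_l\to0$. An $\epsilon$-accurate space must then contain functions with $f(v)=1$ and vanishing energy. By Korn's inequality, a normalized subsequence converges to zero on the clamped side of the plane and to a nonzero rigid motion on the other side. These limits are linearly independent for distinct $s$, so $n_\epsilon\to\infty$.

### 3.2. Finite element models

Let $X_h\subset X$ be the $\mathbb Q^1$ space on a uniform dyadic mesh of size $h$.

**Corollary 3.** *Let the stiffness be either $\alpha(\rho)$ or $\alpha$ evaluated at the element means of $\rho$. There is $c=c(d,p,\mathbb C,\epsilon,\kappa)>0$ such that, for $h\le c\,r/\Lambda$, the space in Theorem 1 can be chosen inside $X_h$.*

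*Proof.* See Appendix B. ∎

Since $J_W\le J_{X_h}\le J$, this space is also $\epsilon$-accurate relative to the finite element model, and its dimension does not depend on $h$. In the subcritical case, a fixed number of elements per filter radius resolves every design at every contrast.

## 4. Construction of the reduced basis

The basis consists of rigid motions multiplied by local scalar functions, as in the partition of unity method [12]. We first record local properties of the filter (Section 4.1), then choose the scalar functions (Section 4.2), and finally estimate the error (Section 4.3).

Here and in Appendices A and B, $C$ depends only on $d,p,\mathbb C$ and on any displayed arguments. We write $\|\cdot\|_K$ for the $L^2(K)$ norm.

### 4.1. Local estimates for the filter

The cells of *level* $j$ are the closed dyadic cubes of side $2^{-j}$ in $\overline\Omega$. Define $j_0$ by $r/2<2^{-j_0}\le r$; only levels $j\ge j_0$ are used. For a cell $K$, let $3K$ be its concentric triple, and put
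$$\rho_K=\inf_K\rho,\qquad a_K=\alpha(\rho_K),\qquad b_K=\rho_l^{1/p}+\rho_K,\qquad \omega_K=\frac1{b_K|K|}\int_K(\rho-\rho_K).$$
Note that $b_K^p\le Ca_K$.

**Lemma 1.** *Let $Q$ be a cell of level $j\ge j_0$ and side $\ell$.*

*(a) If $q\ge1$ and $q(d-2)<d$, then $|Q|^{-1}\int_{3Q}\rho^q\le C(q)\rho_Q^q$. In particular $\omega_Q\le C$, and $a_{Q'}\le Ca_Q$ for every neighbor or child $Q'$ of $Q$.*

*(b) For $i>j$, the mean of $\omega_K$ over the level-$i$ cells $K\subset Q$ is at most $C2^{j-i}$.*

*(c) Let $d=3$ and $d\mu=r^{-2}\psi\,dy$. Then $\mu(3Q)\le C\ell\rho_Q$, and*
$$\rho(x)\le C\rho_Q+\int_{|x-y|<\ell}\frac{d\mu(y)}{|x-y|}\qquad(x\in Q).$$

*Proof.* See Appendix A. ∎

Part (a) is the classical weak Harnack inequality [6]. In the subcritical case it makes $\alpha$ a local Muckenhoupt $A_1$ weight, a class for which weighted interpolation theory is well developed [13].

### 4.2. Design-adapted partitions of unity

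Fix a level $i$, and let $\ell=2^{-i}$. Let $\phi_z$ be the $\mathbb Q^1$ hat function of the vertex $z$. The next lemma perturbs the hat functions, within small fixed spaces, so that their gradients avoid the peaks of the stiffness.

**Lemma 2.** *Let $\sigma,\kappa\in(0,1)$. There are $\vartheta=\vartheta(d,p)\in(0,1]$ and $D=D(d,p,\sigma,\kappa)\ge1$ such that the following holds for all $\delta\in(0,1)$ and $i\ge j_0$.*

*There are design-independent spaces $\mathcal P_z$ of Lipschitz functions, vanishing on all cells and faces that do not contain $z$, with*
$$\dim\mathcal P_z\le C(\sigma,\kappa,\delta)\Lambda^{1+\kappa}.$$
*For every $\psi\in\mathcal C$ there are $\tilde\phi_z\in\mathcal P_z$ and a set $\Sigma$ such that, on each level-$i$ cell $K$:*

*(i) $\sum_z\tilde\phi_z=1$, $\ |\tilde\phi_z-\phi_z|\le C\sigma$, and $|\nabla\tilde\phi_z|\le C\ell^{-1}\mathbf 1_\Sigma$;*

*(ii) $\|\nabla(\tilde\phi_z-\phi_z)\|_K^2\le C\sigma\ell^{-2}|K|$;*

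*(iii) $\displaystyle\beta_K:=\frac1{a_K|K|}\int_{K\cap\Sigma}(\alpha-a_K)\le D(\omega_K^\vartheta+\delta)$.*

*In the subcritical case, $\mathcal P_z=\operatorname{span}\{\phi_z\}$.*

*Proof.* See Appendix A. ∎

### 4.3. Approximation by local rigid motions

Let $P_z$ be the union of the level-$i$ cells containing $z$. Let $\mathcal R_z$ be the space of rigid motions that satisfy the support conditions on the level-$i$ faces containing $z$. Denote by $R_z$ the $L^2(P_z)$ projection onto $\mathcal R_z$, and define
$$W_i=\operatorname{span}\{\phi R:\ \phi\in\mathcal P_z,\ R\in\mathcal R_z,\ z \text{ a vertex}\}\subset X,\qquad \Pi_iu=\sum_z\tilde\phi_z\,R_zu\in W_i .$$
The operator $\Pi_i$ depends on the design, but the space $W_i$ does not.

**Lemma 3.** *For $\eta\in(0,1)$ there is $m_0=m_0(d,\mathbb C,\eta)$ with the following property. Let $m\ge m_0$, and let $I$ consist of the first $\lceil1/\eta\rceil$ terms of $j_0+m,\ j_0+3m,\ j_0+5m,\dots$. For every $\psi\in\mathcal C$ and $u\in X$, some $i\in I$ satisfies*
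$$\|\Pi_iu\|_\psi^2\le\Big[1+C\sqrt{\sigma+\eta}+CD\big(\eta+\delta+2^{-\vartheta m}\big)\Big]\|u\|_\psi^2 .$$

**Lemma 4.** *For all $i\ge j_0$, $\psi\in\mathcal C$ and $u\in X$,*
$$|f(u-\Pi_iu)|\le C\,2^{(j_0-i)/2}J(\psi)^{1/2}\|u\|_\psi .$$

*Proofs.* See Appendix B. ∎

*Proof of Theorem 1.* Set $W=\sum_{i\in I}W_i$. Let $u$ be the displacement for $\psi$, and take $i$ from Lemma 3. Lemmas 3 and 4 give
$$\|u-\Pi_iu\|_\psi^2=\|\Pi_iu\|_\psi^2-J+2f(u-\Pi_iu)\le C\Big[\sqrt{\sigma+\eta}+D\big(\eta+\delta+2^{-\vartheta m}\big)+2^{-m/2}\Big]J .$$
We choose $\sigma$ first, which fixes $D$. We then choose $\eta$ and $\delta$, and finally $m$, so that the right side is at most $\epsilon J$. None of these choices depends on $r$, $\rho_l$, $\Omega$ or $f$.

The levels in $I$ have at most $C(\epsilon,\kappa)|\Omega|r^{-d}$ vertices in total. Each vertex contributes at most $6\dim\mathcal P_z$ dimensions. ∎

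## 5. Conclusion

We have determined the exponents with which the size of a design-independent reduced basis depends on the filter radius and the void stiffness. With the Helmholtz filter, this size stays bounded as $\rho_l\to0$ if and only if $d=2$ or $p<3$. The standard three-dimensional model lies exactly at the threshold.

Several questions remain. We have not removed the factor $\Lambda^\kappa$, and we have not tracked the dependence of the constants on $\epsilon$. Our basis does not consist of snapshots, and we do not know whether snapshots can attain the same size. Finally, Corollary 3 covers element-wise constant densities but assumes an exact Helmholtz solve. The finite element filter of [18] would require a discrete version of Lemma 1.

## Appendix A. Proofs of the filter and partition of unity estimates

### Proof of Lemma 1

The profile $G_r$ is decreasing and satisfies
$$|G_r'(s)|\le C(r^{-1}+s^{-1})G_r(s).\tag{A.1}$$
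Put $G_Q(y)=\inf_{x\in Q}G_r(|x-y|)$, so that $\int G_Q\psi\le\rho_Q$. Let $\Theta(t)=1+\log_+(1/t)$ if $d=2$, and $\Theta(t)=1+1/t$ if $d=3$.

For $s\ge\ell$, (A.1) gives $G_r(s)\le CG_r(s+3\sqrt d\,\ell)$. For $s<\ell\le r$, the explicit kernels give $G_r(s)\le C\Theta(s/\ell)G_r(\ell)$. Hence
$$G_r(|x-y|)\le C\,\Theta(|x-y|/\ell)\,G_Q(y)\qquad(x\in3Q,\ y\in\mathbb R^d).\tag{A.2}$$

Part (a) follows from (A.2) and Minkowski's inequality, since $\Theta(|x|)^q$ is locally integrable.

For (b), let $x\in K$ and write $s=|x-y|$. By (A.1),
$$\rho(x)-\rho_K\le\int\big[G_r(s)-G_r(s+\sqrt d\,2^{-i})\big]\psi\,dy\le C2^{-i}\int(r^{-1}+s^{-1})G_r(s)\psi\,dy .$$
The function $\Theta(|x|)/|x|$ is locally integrable. By (A.2), the mean of the right side over $x\in Q$ is therefore at most $C2^{-i}\ell^{-1}\rho_Q$. Since $b_K\ge\rho_Q$, this proves (b).

For (c), the mass bound follows from $G_Q\ge1/(Cr^2\ell)$ on $3Q$. The pointwise bound follows by applying (A.2) where $|x-y|\ge\ell$. ∎

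### Proof of Lemma 2

Rescale lengths so that $\ell=1$. Then $r\ge1$, so the measure $\mu$ of Lemma 1 has density at most one.

**Step 1: a criterion for (iii).** Suppose that, on $K\cap\Sigma$,
$$\rho\le U_1+U_2,\qquad U_1,U_2\ge0,\qquad \|U_1\|_{L^q}\le D_1b_K,\qquad\|U_2\|_{L^p}\le\delta b_K,\tag{A.3}$$
where $q=q(d,p)>p$ and $D_1\ge1$ is independent of $\delta$. Then $\rho-\rho_K\le\min(\rho-\rho_K,U_1)+U_2$. Interpolating the minimum between $L^1$ and $L^q$ gives
$$\|\rho-\rho_K\|_{L^p(K\cap\Sigma)}\le(D_1\omega_K^\vartheta+\delta)b_K,\qquad \frac1p=\vartheta+\frac{1-\vartheta}q .$$
Now (iii) follows from $\alpha-a_K\le p\rho^{p-1}(\rho-\rho_K)$, Hölder's inequality, and $b_K^p\le Ca_K$.

In the subcritical case we take $\tilde\phi_z=\phi_z$, $\Sigma=\overline\Omega$, $U_1=\rho$ and $U_2=0$. Lemma 1(a) then completes the proof. From now on, $d=3$ and $p\ge3$.

**Step 2: safe layers.** Let $\lambda$ be the largest power of two not exceeding $\sigma/4$. Fix an integer $k$ with $(1+3/k)^3\le1+\kappa$. Put $N=N_0^{k^3}$ and $H=\lambda/N$, where $N_0\ge2$ is a power of two chosen in Step 5. For $s=1,\dots,N$, define
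$$I_s=\lambda\mathbb Z+[(s-1)H,sH],\qquad\Sigma_s=\{x: x_\nu\in I_s\text{ for some }\nu\}.$$
Almost every point lies in at most three of the *layers* $\Sigma_s$.

Given $T\ge1$, call $s$ *safe* for $K$ if
$$\mu(B(x,\varrho))\le Tb_K\varrho\qquad\text{for all }x\in K\cap\Sigma_s,\ H\le\varrho\le1.\tag{A.4}$$
Within each $K$, let $\Sigma$ be the union of the layers that are safe for $K$.

Consider the balls centered in $K$, with radii in $[H,1]$, that violate the inequality in (A.4). Vitali's lemma gives a disjoint subfamily whose fivefold dilates cover them all. The radii in this subfamily sum to at most $\mu(3K)/(Tb_K)\le C/T$. A ball of radius $5\varrho$ with $\varrho\ge H$ meets at most $C\varrho/H$ layers. Hence the fraction of indices that are unsafe for $K$ is at most $C/(T\lambda)$.

**Step 3: a random choice of layers.** Index the cells $A$ by integer vectors. Let $\xi_y$, $y\in\mathbb Z^3$, be independent and uniform on $\{1,\dots,N_0\}$. Let $s_A\in\{1,\dots,N\}$ encode, through a fixed bijection, the block
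$$\big(\xi_{A+y}\big)_{y\in\{0,\dots,k-1\}^3}.$$
Each $s_A$ is uniform. Nearby cells share most of their variables, which will keep $\dim\mathcal P_z$ small.

Let $\mathcal E_A$ be the event that $s_A$ is unsafe for some cell that meets $A$. By Step 2, $\mathbb P(\mathcal E_A)\le C/(T\lambda)$.

We use the Lovász local lemma [5] in the following form [8]. *Suppose finitely many events are determined by independent variables. Suppose each shares variables with at most $\Delta$ of the events and has probability at most $x(1-x)^\Delta$, where $0<x<1$. Then with positive probability none of them occurs. Conditioning on this increases the probability of any event that shares variables with at most $\Delta$ of them by a factor of at most $(1-x)^{-\Delta}$.*

Take $\Delta=(2k-1)^3$ and $x=\sigma/(2\Delta)$, so that $(1-x)^\Delta\ge1-\sigma/2$. Choose $T=T(\sigma,\kappa)$ so that $\mathbb P(\mathcal E_A)\le x/2$. From now on we condition on the event that no $\mathcal E_A$ occurs. Then
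$$\pi_{A,s}:=\mathbb P(s_A=s)\le(1+\sigma)/N.\tag{A.5}$$

**Step 4: the partition of unity.** Let $\tau_s:\mathbb R\to\mathbb R$ be the continuous map that fixes $\lambda\mathbb Z$ and has derivative $N\mathbf 1_{I_s}$. We apply it coordinatewise. It maps each cube and each face of the grid $\lambda\mathbb Z^3$ into itself.

Let $\chi_A$ be the $\mathbb Q^1$ function on that grid which equals one at the grid points in $A$ and zero at the others. Order the cells arbitrarily and set
$$\theta_A=(\chi_A\circ\tau_{s_A})\prod_{A'<A}(1-\chi_{A'}\circ\tau_{s_{A'}}),\qquad\Phi_z=\sum_A\theta_A\,(\phi_z\circ\tau_{s_A}),\qquad\tilde\phi_z=\mathbb E\,\Phi_z .$$
Since $\chi_A\circ\tau_{s_A}=1$ on $A$, we have $\sum_A\theta_A=1$ on $\Omega$. Hence $\sum_z\Phi_z=1$ and $|\Phi_z-\phi_z|\le C\lambda$. Also, $\Phi_z$ vanishes on the cells and faces that do not contain $z$.

The function $\Phi_z$ depends only on the $s_A$ in a $4\times4\times4$ block of cells, and hence on at most $(k+3)^3$ variables. Let $\mathcal P_z$ be the span of the functions $\Phi_z$ over all values of these variables. This space does not depend on the design, it contains $\tilde\phi_z$, and
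$$\dim\mathcal P_z\le N_0^{(k+3)^3}\le N^{1+\kappa}.$$

Because $\sum_A\nabla\theta_A=0$,
$$\nabla\Phi_z=\sum_A\theta_A\nabla(\phi_z\circ\tau_{s_A})+\sum_A(\phi_z\circ\tau_{s_A}-\phi_z)\nabla\theta_A .$$
On $K$ this is bounded by $CN\sum_{A\cap K\neq\emptyset}\mathbf 1_{\Sigma_{s_A}}$. All these layers are safe for $K$, so taking expectations and using (A.5) proves (i).

At points of $K$ farther than $\lambda$ from $\partial K$ we have $\theta_K=1$. At almost every such point with $x_\nu\in I_s$,
$$\partial_\nu\tilde\phi_z(x)=N\pi_{K,s}\,(\partial_\nu\phi_z)(\tau_sx)=N\pi_{K,s}\,\partial_\nu\phi_z(x)+O(\lambda).$$
By (A.5), $N^{-1}\sum_s|N\pi_{K,s}-1|\le2\sigma$. The rest of $K$ has measure at most $6\lambda$. Thus $\int_K|\nabla(\tilde\phi_z-\phi_z)|\le C\sigma$, and (ii) follows because the gradients are bounded.

**Step 5: verification of (A.3).** Write $b=b_K$. By Lemma 1(c) we may take
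$$U_1(x)=Cb+\int_{H\le|x-y|<1}\frac{d\mu(y)}{|x-y|},\qquad U_2(x)=\int_{|x-y|<H}\frac{d\mu(y)}{|x-y|}.$$

The integral in $U_1$ is at most $2\sum_\varrho\mu(B(x,\varrho))/\varrho$, summed over dyadic $\varrho\in[H,1]$. Each term is at most $Tb$ on $K\cap\Sigma$, and its integral over $K$ is at most $C\varrho^2b$. Its $L^q(K\cap\Sigma)$ norm is therefore at most $CTb\varrho^{2/q}$. Summing with $q=2p$ gives $D_1=CT$.

For $U_2$, put $\mu_0=TbH$. For $x\in K\cap\Sigma$, let
$$U(\varrho)=\int_{\varrho<|x-y|<H}\frac{d\mu(y)}{|x-y|}.$$
Since $\mu(B(x,H))\le\mu_0$, we have $U(\varrho)\le\mu_0/\varrho$. Splitting the integral at radius $\mu_0^{1/3}$ and using the density bound also gives $U(\varrho)\le C\mu_0^{2/3}$. By the chain rule,
$$U_2(x)^p=p\int_{|x-y|<H}U(|x-y|)^{p-1}\frac{d\mu(y)}{|x-y|}.$$
Integrating in $x$ and using $\mu(3K)\le Cb$ yields
$$\int_{K\cap\Sigma}U_2^p\le Cb\int_0^H\min\big(\mu_0/\varrho,\ \mu_0^{2/3}\big)^{p-1}\varrho\,d\varrho\le\begin{cases}Cb\,\mu_0^2\big(1+\log_+(H^3/\mu_0)\big),&p=3,\\ Cb\,\mu_0^{2p/3},&p>3.\end{cases}$$
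Since $b\ge\rho_l^{1/p}$ and $H^3/\mu_0\le1/b$, both bounds are at most $Cb^p(TH\Lambda)^{2p/3}$.

Choose the smallest admissible $N_0$ for which this is at most $(\delta b)^p$. Then (A.3) holds and $N\le C(\sigma,\kappa,\delta)\Lambda$. ∎

## Appendix B. Proofs of the approximation estimates

Up to scaling, there are finitely many configurations of patches and supports. Korn's inequality and the usual compactness argument therefore give
$$\|u-R_zu\|_{P_z}+\ell\|\nabla(u-R_zu)\|_{P_z}\le C\ell\|e(u)\|_{P_z}.\tag{B.1}$$

For a level-$i$ cell $K$, let $K^*$ be the union of the patches of its vertices, and define
$$\gamma_K=\gamma_K(u)=\ell^{-1}\max_{z,z'\in K}\|R_zu-R_{z'}u\|_{L^\infty(K)}.$$
By (B.1) and Lemma 1(a),
$$|K|\gamma_K^2\le C\|e(u)\|_{K^*}^2,\qquad\sum_Ka_K\|e(u)\|_{K^*}^2\le C\|u\|_\psi^2.\tag{B.2}$$

Let $\Pi_i^0u=\sum_z\phi_zR_zu$. For any vertex $z_0$ of $K$, we have on $K$
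$$e(\Pi_iu)=\sum_z\operatorname{sym}\big(\nabla\tilde\phi_z\otimes(R_zu-R_{z_0}u)\big),$$
and likewise for $\Pi_i^0$. Lemma 2 then gives, on $K$,
$$|e(\Pi_iu)|\le C\gamma_K\mathbf 1_\Sigma,\qquad|e(\Pi_i^0u)|\le C\gamma_K,\qquad\|e(\Pi_iu-\Pi_i^0u)\|_K^2\le C\sigma|K|\gamma_K^2.\tag{B.3}$$
We also use that $\beta_K\le CD$.

### Proof of Lemma 3

Let $M_j$ denote averaging over level-$j$ cells. By (B.2), the differences $R_zu-R_{z'}u$ are given by a bounded finite-rank linear operator applied to $e(u)|_{K^*}$. Extend this operator to all square-integrable symmetric fields on $K^*$. Its composition with $\mathrm{Id}-M_{i+m}$ tends to zero in norm as $m\to\infty$. There are finitely many configurations, so for $m\ge m_0$,
$$|K|\gamma_K^2\le C\|M_{i+m}e(u)\|_{K^*}^2+\eta\|e(u)\|_{K^*}^2.\tag{B.4}$$
If no vertex of $K$ lies on $\partial\Omega$, this holds for every $u\in H^1(K^*)^d$.

**Choice of the level.** We use an energy-increment argument (cf. [16]). Write $e=e(u)$ and $E=\|u\|_\psi^2$. Let $a_j$ be the function equal to $a_Q$ on each level-$j$ cell $Q$, and set $E_j=\int a_j|M_je|^2\le E$. For $j'>j$, orthogonality gives
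$$E_{j'}-E_j=\int F,\qquad F:=(a_{j'}-a_j)|M_{j'}e|^2+a_j|M_{j'}e-M_je|^2\ge0 .$$
Hence there is $i\in I$ such that $\int F\le\eta E$ for $j=i-m$ and $j'=i+m$. Fix these levels.

The function $w=a_j|M_je|^2$ is constant on level-$j$ cells and satisfies
$$\int w\le E,\qquad a_{j'}|M_{j'}e|^2\le2F+2w,\qquad(1-a_j/a_i)\,w\le2F.\tag{B.5}$$
On $K^*$ we have $a_K\le Ca_{j'}\le C\alpha$. Thus (B.4) and (B.5) imply, for any numbers $0\le y_K\le CD$,
$$\sum_Ky_Ka_K|K|\gamma_K^2\le C\sum_Ky_K\int_{K^*}w+CD\eta E.\tag{B.6}$$

Call $K$ *inner* if $3K$ lies in a single level-$j$ cell $Q$, and *outer* otherwise. We split $\|\Pi_iu\|_\psi^2$ into three parts.

**Outer cells.** By (B.3),
$$\int_K\alpha|e(\Pi_iu)|^2\le C(1+\beta_K)a_K|K|\gamma_K^2.$$
The sets $K^*$ of outer cells have bounded overlap and cover a fraction at most $C2^{-m}$ of each level-$j$ cell. By (B.6), the outer cells contribute at most $CD(2^{-m}+\eta)E$.

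**Inner cells, weight $\alpha-a_j$.** By (B.3),
$$\int_K(\alpha-a_j)|e(\Pi_iu)|^2\le Cy_Ka_K|K|\gamma_K^2,\qquad y_K=\beta_K+1-a_Q/a_K .$$
Here $\int_{K^*}w=3^d\int_Kw$. By Lemma 2(iii), Lemma 1(b) and Jensen's inequality, the mean of $\beta_K$ over $Q$ is at most $CD(2^{-\vartheta m}+\delta)$. The term $1-a_Q/a_K$ is controlled by the last inequality in (B.5). By (B.6), this part is at most $CD(2^{-\vartheta m}+\delta+\eta)E$.

**Inner cells, weight $a_j$.** Let $\bar e=M_je|_Q$. The field $\bar e\,(x-z)$ is orthogonal to rigid motions on a cube centered at $z$. Hence $R_z(\bar ex)=\bar ez$, and $\Pi_i^0$ reproduces $\bar ex$ on $K$. Applying (B.3) and (B.4) to $u-\bar ex$ gives
$$\|e(\Pi_i^0u)-\bar e\|_K^2\le C\|M_{j'}e-\bar e\|_{K^*}^2+C\eta\|e-\bar e\|_{K^*}^2 .$$
Multiplying by $a_Q$ and summing over the inner cells gives at most $C\eta E$. With (B.2) and the last bound in (B.3), we obtain
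$$\sum_{K\text{ inner}}\int_Ka_j|e(\Pi_iu)-M_je|^2\le C(\sigma+\eta)E .$$
Since $\int w\le E$, this part is at most $(1+C\sqrt{\sigma+\eta})E$. Adding the three parts proves the lemma. ∎

### Proof of Lemma 4

We have $u-\Pi_iu=\sum_z\tilde\phi_z(u-R_zu)$. By (B.1), the trace inequality and (B.2),
$$|f(u-\Pi_iu)|\le C\mathcal L_i^{1/2}\|u\|_\psi,\qquad\mathcal L_i:=\sum_{K\text{ of level }i}a_K^{-1}\big(\ell^2\|g\|_K^2+\ell\|g'\|_{\partial K\cap\partial\Omega}^2\big).$$
Since $a_K$ does not decrease under subdivision, $\mathcal L_i\le2^{j_0-i}\mathcal L_{j_0}$. It remains to show $\mathcal L_{j_0}\le CJ$, which we do with bubble functions (cf. [17]).

Let $K$ have level $j_0$ and side $\ell$. Let $J_K$ be the compliance predicted by the members of $X$ supported in $K$. The supports do not overlap, so $\sum_KJ_K\le J$.

Apply Lemma 2 at level $j_0+1$, with $\kappa=\delta=1/2$ and a fixed small $\sigma$. Let $z$ be the center of $K$ or of one of its faces on $\partial\Omega$. Then $\tilde\phi_z$ is supported in $K$, and
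$$\int\alpha|\nabla\tilde\phi_z|^2\le Ca_K\ell^{d-2}.$$
Its mean over $K$, or over that face, is bounded below by a positive constant.

Testing with $\tilde\phi_z\,g|_K$ at the cell center gives
$$|g|\ell^d\le C(J_Ka_K\ell^{d-2})^{1/2}.$$
Testing with $\tilde\phi_z\,g'\in X$ at a face center gives
$$|g'|\ell^{d-1}\le C|g|\ell^d+C(J_Ka_K\ell^{d-2})^{1/2}.$$
Hence the term of $K$ in $\mathcal L_{j_0}$ is at most $CJ_K$. ∎

### Proof of Corollary 3

All partitions of unity used above are polynomials of bounded degree on the cubes of a dyadic grid of spacing $h_0\ge c\,r/\Lambda$. We may assume that this grid refines all levels used and that each $\Sigma$ is a union of its cubes. Let $h\le h_0$.

Lemmas 3 and 4 use the stiffness only through the bounds $\alpha\ge a_K$ and Lemma 2(iii). Both remain valid when $\rho$ is replaced by its element means, the second by Jensen's inequality. The proof of Theorem 1 thus applies to either stiffness.

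Let $\mathcal I_h$ be nodal interpolation. Off $\Sigma$, $\Pi_iu$ is rigid on each grid cube and is reproduced by $\mathcal I_h$. On $K\cap\Sigma$ we have $|\nabla(\Pi_iu-R_{z_0}u)|\le C\gamma_K$. The inverse inequality then gives $|\nabla(\Pi_iu-\mathcal I_h\Pi_iu)|\le C\gamma_Kh/h_0$. By (B.2),
$$\|\Pi_iu-\mathcal I_h\Pi_iu\|_\psi^2\le CD(h/h_0)^2J .$$
Construct $W$ with tolerance $\epsilon/4$ and take $h/h_0$ small. Then $\mathcal I_hW\subset X_h$ is $\epsilon$-accurate. ∎

## Appendix C. Proof of the lower bound

We place stiff inclusions at random. The true displacement can be rigid on all of them, whereas a small basis cannot. In this appendix, $c$ and $C$ may also depend on the domain, supports, load and volume bound, but not on the large parameter $L\ge8$.

**Step 1: the inclusions.** For a radius $\delta$, let $\rho_*=\frac12G_r*\mathbf 1_{B(0,\delta)}$. We claim that for $\rho_l\le\rho_0(L)$ there are $t$, $\lambda$ and $\delta$ with
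$$\rho_l^{1/p}\le t\le1/L,\qquad\delta\le\lambda/L,\qquad\lambda^{-d}\ge c_L\,r^{-d}\Lambda,$$
where $c_L>0$ is independent of $r$ and $\rho_l$, such that
$$\sum_{a\in Z}\rho_*(x-a)\le Ct\quad\text{if $Z$ is $\lambda$-separated and }\operatorname{dist}(x,Z)\ge\lambda/4,\tag{C.1}$$
$$\lambda^{-d}\int_{B(0,\lambda/4)}\rho_*^p\ge L\,t^p.\tag{C.2}$$

In the situation of (C.1), we have $\rho_*(x-a)\le C\delta^dG_r(|x-y|/4)$ for $y\in B(a,\lambda/8)$. These balls are disjoint, so the sum is at most
$$C(\delta/\lambda)^d\int_{|y|>\lambda/32}G_r\le C(\delta/\lambda)^de^{-\lambda/(64r)} .$$

Let $Y=Y(L)$ be large. In the subcritical case take
$$\delta=r,\qquad\lambda=Yr,\qquad t=e^{-Y/64}.$$
Then (C.1) holds. Since $\rho_*\ge c$ on $B(0,r)$, the left side of (C.2) is at least $cY^{-d}\ge Lt^p$.

For $d=3$ and $p\ge3$, take $\rho_0$ so small that $\Lambda\ge Y$ and $\rho_l^{1/(3p)}\le1/L$. Set
$$t=\rho_l^{1/p},\qquad\lambda=r(Y/\Lambda)^{1/3}\le r,\qquad\delta=t^{1/3}\lambda .$$
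Again (C.1) holds. Moreover $\rho_*(x)\ge c\delta^3/(r^2|x|)$ for $\delta\le|x|\le\lambda/4$. The left side of (C.2) is therefore at least
$$c\lambda^{-3}\Big(\frac{\delta^3}{r^2}\Big)^p\int_\delta^{\lambda/4}s^{2-p}\,ds\ \ge\ c\,t^p\Big(\frac\lambda r\Big)^{2p}\Lambda^{2p/3}=c\,Y^{2p/3}t^p .$$
This proves the claim.

**Step 2: the random design.** Take a Poisson process of intensity $\lambda^{-d}$ in $\mathbb R^d$, and keep the points that have no other point within distance $\lambda$. The resulting Matérn process $Z$ [11] is stationary and $\lambda$-separated. Its intensity is $\iota=c\lambda^{-d}$, and its restrictions to sets more than $2\lambda$ apart are independent.

Let $Z'$ consist of the points of $Z\cap\Omega$ at distance at least $\lambda$ from $\partial\Omega$. Set
$$\psi=t+\tfrac12\sum_{a\in Z'}\mathbf 1_{B(a,\delta)} .$$
This design is feasible for large $L$, and $\alpha\ge t^p/2$ everywhere. The set $Z'$ together with its mirror images is $\lambda$-separated. By (C.1), $\alpha\le Ct^p$ outside the balls $B(a,\lambda/4)$, $a\in Z'$.

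**Step 3: the true compliance.** Fix a Lipschitz function $v_0\in X$ with $f(v_0)=1$; a hat function times a suitable constant vector will do. Let $\chi$ be a smooth cutoff that equals one on $B(0,1/4)$ and is supported in $B(0,1/2)$. Set
$$v=v_0+\sum_{a\in Z'}\chi\big((x-a)/\lambda\big)\big(v_0(a)-v_0\big)\in X.$$
Then $|\nabla v|\le C$, $v$ is constant on each ball $B(a,\lambda/4)$, and $f(v)=1+O(\lambda)$. For small $\lambda$, every realization therefore satisfies
$$J(\psi)\ge c\,t^{-p}.\tag{C.3}$$

**Step 4: the reduced compliance.** We use a variance argument in the manner of Maurey [15]. Put $\zeta_*=\rho_*^p\mathbf 1_{B(0,\lambda/4)}$ and
$$\zeta(x)=\Big(\iota\int\zeta_*\Big)^{-1}\sum_{a\in Z}\zeta_*(x-a),$$
so that $\mathbb E\zeta=1$. By (C.2), $\alpha\ge cLt^p\zeta$ at all points of $\Omega$ at distance at least $2\lambda$ from $\partial\Omega$.

For $\varphi\in L^2(\Omega)$ we have $\int\zeta\varphi=\iota^{-1}\sum_{a\in Z}\bar\varphi(a)$, where $\bar\varphi$ is the convolution of $\varphi$ with a probability density. Split this sum over cubes of side $\lambda$. Each partial sum has boundedly many terms and is independent of all but boundedly many of the others. Hence
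$$\mathbb E\Big(\int(1-\zeta)\varphi\Big)^2\le C\iota^{-2}\,\mathbb E\sum_{a\in Z}\bar\varphi(a)^2\le C\lambda^d\|\varphi\|_{L^2}^2.\tag{C.4}$$

By Korn's inequality, $f(v)=\int S\cdot e(v)$ for some symmetric field $S\in L^2$. By truncation, write $S=S_1+S_2$. Here $S_1$ is bounded and compactly supported in $\Omega$, $|S_1|\le|S|$, and $\|S_2\|_{L^2}$ is as small as we wish. For $v\in W$,
$$f(v)=\int\zeta\,S_1\cdot e(v)+\int(1-\zeta)\,S_1\cdot e(v)+\int S_2\cdot e(v).$$

Let $v_1,\dots,v_n$ be a basis of $W$ whose strains are orthonormal in $L^2$. For small $\lambda$, the Cauchy–Schwarz inequality and the two lower bounds on $\alpha$ give
$$t^pJ_W(\psi)\le C\bigg[\frac1L\int\zeta|S_1|^2+\sum_{k=1}^n\Big(\int(1-\zeta)\,S_1\cdot e(v_k)\Big)^2+\|S_2\|_{L^2}^2\bigg].$$
Take expectations and use (C.3) and (C.4). Some realization then satisfies
$$\frac{J_W(\psi)}{J(\psi)}\le C\Big[L^{-1}\|S\|_{L^2}^2+n\lambda^d\|S_1\|_{L^\infty}^2+\|S_2\|_{L^2}^2\Big].$$

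Choose $S_2$ and $L$ so that the first and third terms each contribute at most $\epsilon/3$. The case $n=0$ is trivial. If $1\le n<c'r^{-d}\Lambda$, then
$$\lambda^d\le n\lambda^d\le c'/c_L.$$
For small $c'$, this makes $\lambda$ as small as Steps 3 and 4 require, and the second term contributes at most $\epsilon/3$. This proves Theorem 2. ∎

To justify Remark 3, choose $v_0$ with support so small that the complement of a fixed neighborhood of it has volume greater than $V$. Increase $\psi$ on that complement until $\int\psi=V$. This cannot increase $J_W$. On the support of $v$ it raises $\rho$ by at most $Ce^{-c_0/r}$ for some $c_0>0$. If $\rho_l\ge e^{-pc_0/r}$, that increase is at most $Ct$, and (C.3) still holds.

## References

[1] L. Berlyand and H. Owhadi. Flux norm approach to finite dimensional homogenization approximations with non-separated scales and high contrast. arXiv:0901.1463, 2009.

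[2] B. Bourdin. Filters in topology optimization. *Int. J. Numer. Methods Eng.*, 50(9):2143–2158, 2001.

[3] A. Cohen, W. Dahmen, M. Dolbeault, and A. Somacal. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971, 2023.

[4] A. Cohen and R. DeVore. Kolmogorov widths under holomorphic mappings. arXiv:1502.06795, 2015.

[5] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, North-Holland, 1975.

[6] D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2nd edition, 1983.

[7] C. Gogu. Improving the efficiency of large scale topology optimization through on-the-fly reduced order model construction. *Int. J. Numer. Methods Eng.*, 101(4):281–304, 2015.

[8] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász local lemma. *J. ACM*, 58(6), 2011.

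[9] B. S. Lazarov and O. Sigmund. Filters in topology optimization based on Helmholtz-type differential equations. *Int. J. Numer. Methods Eng.*, 86(6):765–781, 2011.

[10] Y. Li and G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581, 2026.

[11] B. Matérn. *Spatial Variation*. Springer, 2nd edition, 1986.

[12] J. M. Melenk and I. Babuška. The partition of unity finite element method: basic theory and applications. *Comput. Methods Appl. Mech. Eng.*, 139:289–314, 1996.

[13] R. H. Nochetto, E. Otárola, and A. J. Salgado. Piecewise polynomial interpolation in Muckenhoupt weighted Sobolev spaces and applications. *Numer. Math.*, 132:85–130, 2016.

[14] I. P. A. Papadopoulos. Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity. arXiv:2211.04249, 2022.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

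[16] T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 1(1):8–28, 2006.

[17] R. Verfürth. *A Posteriori Error Estimation Techniques for Finite Element Methods*. Oxford University Press, 2013.

[18] M. Yano, T. Huang, and M. J. Zahr. A globally convergent method to accelerate topology optimization using on-the-fly model reduction. *Comput. Methods Appl. Mech. Eng.*, 375:113635, 2021.

[19] M. Zambrano, S. Serrano, B. S. Lazarov, and J. Galvis. Fast multiscale contrast independent preconditioners for linear elastic topology optimization problems. arXiv:2006.13387, 2020.
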